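# Confidence level solutions without concentration inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov and Vial proved that averaging independent runs of the stochastic subgradient method solves a convex stochastic program with relative accuracy $\epsilon$ at any prescribed confidence level. Their proof, like the later ones known to us, combines an analysis of the method with a concentration estimate. We give a proof in which the second ingredient disappears: after adding a constant to the squared distance to the optimum, we need only $1+s\le e^s$ and Markov's inequality. This proof assumes only a second moment of the subgradients, and it improves their complexity bound from order $\epsilon^{-4}$ to order $\epsilon^{-2}$. It yields their theorem with its exact constants for all $\epsilon\le 1/\sqrt6$. For coarser accuracies it loses a factor of at most six, which we recover by a short classical computation, given in full.

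**Keywords:** Stochastic programming, Stochastic subgradient, Confidence level, Exponential moment.

## 1 Introduction

The output of a stochastic subgradient method is random. Its mean error is easy to bound, but a user who runs the method once also wants large errors to be unlikely. The purpose of this note is to obtain the second guarantee by nearly the same computation as the first.

Consider the problem

$$\phi^*=\min_{x\in Q}\phi(x),\qquad \phi(x)=E_\xi f(x,\xi), \tag{1}$$

where the expectation is finite on $Q\subset R^n$ and the minimum is attained at $x^*$. Write

$$\Delta(x)=\phi(x)-\phi^*,\qquad V_\phi=\sup_{x\in Q}\Delta(x),$$

and suppose that $0<V_\phi<\infty$. We work under two assumptions.

1. The set $Q$ is closed and convex, and lies within distance $R$ of a given point $x_0\in Q$.
2. Each $f(\cdot,\xi)$ is convex, and an oracle returns a measurable subgradient $g(x,\xi)\in\partial_xf(x,\xi)$ with $E_\xi\|g(x,\xi)\|^2\le L^2$ for all $x\in Q$.

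Nesterov and Vial [11] impose the stronger condition $\|g(x,\xi)\|\le L$. We use their notion of solution, in the relative scale.

**Definition 1** *Let $\epsilon>0$ and $\beta\in(0,1)$. A random point $\hat x\in Q$ is an $(\epsilon,\beta)$-solution of (1) if*

$$\mathrm{pr}\big(\Delta(\hat x)\ge\epsilon V_\phi\big)\le1-\beta .$$

In their scheme, each of $K$ independent "experts" makes $N$ subgradient steps with step size $h$, and all the iterates are averaged. Their main result [11, Theorem 4] states that the choice

$$N=\Big(\frac{2LR}{\epsilon V_\phi}\Big)^2,\qquad h=\frac{R}{L\sqrt N},\qquad K=\frac2{\epsilon^2}\ln\frac1{1-\beta} \tag{2}$$

gives an $(\epsilon,\beta)$-solution. The number of oracle calls is therefore

$$M=KN=\frac8{\epsilon^4}\Big(\frac{LR}{V_\phi}\Big)^2\ln\frac1{1-\beta}. \tag{3}$$

The proof in [11] bounds the mean error of one expert and then applies Hoeffding's inequality [5] to the pool. The shortest later route we know is the online-to-batch argument of Cesa-Bianchi, Conconi and Gentile [1]. One proves a pathwise regret bound, splits off a martingale, bounds its increments, and applies the Azuma–Hoeffding inequality. This already gives the order $\epsilon^{-2}$ for bounded subgradients. Nemirovski, Juditsky, Lan and Shapiro [10] treat light-tailed noise, while Liu et al. [8] and Cesari and Colomboni [2] allow unbounded sets. Each of these proofs needs a sub-Gaussian estimate for some centered random variable.

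Our proof needs no such estimate, and no preliminary bound on the mean error or the regret. If $r_k$ is the distance from the $k$-th iterate to $x^*$ and $a>0$, then $a+r_k^2$ stays between two positive constants. Its expected additive decrease is thus also an expected relative decrease. Relative decreases multiply, and their product is an exponential moment of the error.

The underlying principle is old in probability theory. An increasing process with a bounded potential has exponential moments (Khas'minskii [7]; see also the energy inequalities in Meyer [9]), and the multiplicative decomposition of positive supermartingales goes back to Itô and Watanabe [6]. Our contribution is the use of this principle for problem (1), for which we know no precedent. No result of these papers is used below.

Section 2 describes the scheme, and Section 3 contains the new proof. It shows that $12\ln\frac1{1-\beta}$ experts suffice for every $\epsilon$, which implies the theorem of [11] as stated whenever $\epsilon\le1/\sqrt6\approx0.408$. Section 4 supplies the exact constant in (2) for larger $\epsilon$, so that the whole theorem is proved here. That last step is Hoeffding's computation, and we claim no simplification of it.

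## 2 Learning and pooling

### 2.1 The process of one expert

Let $\pi_Q$ be the Euclidean projection onto $Q$. An expert draws independent copies $\xi_0,\dots,\xi_{N-1}$ of $\xi$ and runs the stochastic subgradient method [3] with averaging:

$$x_{k+1}=\pi_Q\big(x_k-hg(x_k,\xi_k)\big),\quad k=0,\dots,N-1,\qquad \bar x=\frac1N\sum_{k=0}^{N-1}x_k. \tag{4}$$

Put $r_k=\|x_k-x^*\|$ and $g_k=g(x_k,\xi_k)$. Then $r_0\le R$ and $r_k\le2R$. Projection does not increase the distance to $x^*$, so

$$r_{k+1}^2\le r_k^2-2h\langle g_k,x_k-x^*\rangle+h^2\|g_k\|^2 .$$

Moreover, $\langle g_k,x_k-x^*\rangle\ge f(x_k,\xi_k)-f(x^*,\xi_k)$. Let $E_k$ denote expectation given $\xi_0,\dots,\xi_{k-1}$. These variables determine $x_k$ and are independent of $\xi_k$, so we obtain the standard inequality

$$E_k\,r_{k+1}^2\le r_k^2-2h\Delta(x_k)+h^2L^2. \tag{5}$$

### 2.2 Averaging over the experts

Let $\bar x_1,\dots,\bar x_K$ be independent copies of $\bar x$, and let $\hat x=\frac1K\sum_j\bar x_j$. By convexity, $K\Delta(\hat x)\le\sum_j\Delta(\bar x_j)$. For any $t>0$, Markov's inequality applied to $\prod_je^{t\Delta(\bar x_j)}$ gives

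$$\mathrm{pr}\big(\Delta(\hat x)\ge\epsilon V_\phi\big)\le\Big(e^{-t\epsilon V_\phi}\,E\,e^{t\Delta(\bar x)}\Big)^K. \tag{6}$$

## 3 Confidence bounds for nonsmooth functions

We now read the exponential moment in (6) directly from (5).

**Lemma 1** *Let $a>0$ and $b=a+4R^2$. The output of (4) satisfies*

$$E\exp\Big(\frac{2hN}{b}\,\Delta(\bar x)\Big)\le\exp\Big(\frac{R^2+Nh^2L^2}{a}\Big).$$

**Proof:**
Put $w_k=a+r_k^2$. Since $a\le w_k\le b$ and $\Delta\ge0$, inequality (5) gives

$$E_k\,w_{k+1}\le w_k\Big(1-\frac{2h\Delta(x_k)}b+\frac{h^2L^2}a\Big)\le w_k\exp\Big(-\frac{2h\Delta(x_k)}b+\frac{h^2L^2}a\Big).$$

Let $S_k=\frac{2h}b\sum_{i<k}\Delta(x_i)$. Multiply by $e^{S_{k+1}}$, which depends only on $\xi_0,\dots,\xi_{k-1}$, and take expectations:

$$E\big(w_{k+1}e^{S_{k+1}}\big)\le e^{h^2L^2/a}\,E\big(w_ke^{S_k}\big).$$

Hence $a\,Ee^{S_N}\le E(w_Ne^{S_N})\le w_0\,e^{Nh^2L^2/a}$. Finally, $w_0\le a+R^2\le ae^{R^2/a}$, and $S_N\ge\frac{2hN}b\Delta(\bar x)$ by convexity. △

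**Theorem 1** *Let $N\ge\big(\frac{2LR}{\epsilon V_\phi}\big)^2$ and $h=\frac R{L\sqrt N}$. Then*

$$\mathrm{pr}\big(\Delta(\hat x)\ge\epsilon V_\phi\big)\le e^{-K/12}.$$

*Thus $\hat x$ is an $(\epsilon,\beta)$-solution as soon as $K\ge12\ln\frac1{1-\beta}$.*

**Proof:**
Take $a=8R^2$, $b=12R^2$ and $t=\frac{2hN}b=\frac{\sqrt N}{6LR}$. Lemma 1 gives $Ee^{t\Delta(\bar x)}\le e^{1/4}$, while $t\epsilon V_\phi\ge\frac13$. Substitute both in (6). △

For $\epsilon\le1/\sqrt6$ we have $2/\epsilon^2\ge12$, so the number of experts in (2) is sufficient. This completes the proof of the theorem of Nesterov and Vial in that range.

The same lemma also handles a single expert, with the step size $\epsilon V_\phi/(2L^2)$ that results from (2).

**Corollary 1** *The output $\bar x$ of (4) is an $(\epsilon,\beta)$-solution if*

$$h=\frac{\epsilon V_\phi}{2L^2},\qquad N\ge\Big(\frac{2LR}{\epsilon V_\phi}\Big)^2\Big(1+4\ln\frac1{1-\beta}\Big).$$

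**Proof:**
Take $a=4R^2$, $b=8R^2$ and $t=2hN/b$. By Lemma 1, the logarithm of the right-hand side of (6) with $K=1$ is at most

$$\frac{R^2+Nh^2L^2-hN\epsilon V_\phi}{4R^2}=\frac14-\frac N4\Big(\frac{\epsilon V_\phi}{2LR}\Big)^2\le\ln(1-\beta).$$

△

## 4 Confidence bounds for coarse accuracy

For $\epsilon>1$ every point of $Q$ is accurate enough. For $1/\sqrt6<\epsilon\le1$, Theorem 1 asks for at most six times as many experts as (2). We remove this factor by Hoeffding's argument [5]. It applies to any learning process, so it also proves the general pooling statement [11, Theorem 3].

**Lemma 2** *Let $\bar x$ be any random point of $Q$ with $E\Delta(\bar x)\le\frac12\epsilon V_\phi$. The average $\hat x$ of $K$ independent copies of $\bar x$ satisfies*

$$\mathrm{pr}\big(\Delta(\hat x)\ge\epsilon V_\phi\big)\le e^{-K\epsilon^2/2}.$$

**Proof:**
Let $Z=\Delta(\bar x)/V_\phi\in[0,1]$ and $\psi(s)=\ln Ee^{sZ}$. Then $\psi(0)=0$ and $\psi'(0)=EZ\le\epsilon/2$. Further, $\psi''(s)$ is the variance of $Z$ under the probability with density $e^{sZ-\psi(s)}$, and it is at most $\frac14$ because $|Z-\frac12|\le\frac12$. By Taylor's formula, $\psi(2\epsilon)\le\frac32\epsilon^2$. Now apply (6), which used only convexity and independence, with $t=2\epsilon/V_\phi$. △

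**Theorem 2** *Let $\epsilon>0$, $\beta\in(0,1)$, and let $N$ and $h$ be as in Theorem 1. Then $\hat x$ is an $(\epsilon,\beta)$-solution whenever*

$$K\ge\min\Big\{12,\frac2{\epsilon^2}\Big\}\ln\frac1{1-\beta}.$$

*In particular, the parameters (2) give an $(\epsilon,\beta)$-solution with the number of oracle calls (3).*

**Proof:**
If the minimum is 12, this is Theorem 1. Otherwise, take expectations in (5), sum over $k$, and use convexity:

$$E\Delta(\bar x)\le\frac{R^2+Nh^2L^2}{2hN}=\frac{LR}{\sqrt N}\le\tfrac12\epsilon V_\phi .$$

Then Lemma 2 applies. △

As in [11], formulas (2) and (3) ignore rounding. Our statements allow $N$ and $K$ to be rounded up.

## 5 Conclusion

On a bounded set, the one-step inequality (5) already contains an exponential tail bound, and Lemma 1 extracts it by one induction. That induction replaces both the expectation bound and Hoeffding's inequality in [11]. In the online-to-batch proof it replaces the regret bound, the martingale decomposition and the Azuma–Hoeffding inequality. The cost is a numerical constant: for bounded subgradients the online-to-batch proof gives 8 in place of 12 in Theorem 1, which is also too large to yield (2) for $\epsilon$ near one.

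Table 1 collects the estimates, with $C=(LR/V_\phi)^2$ and $\ell=\ln\frac1{1-\beta}$.

| | Experts $K$ | Steps $N$ | Oracle calls $M$ |
|---|---|---|---|
| Pool, [11] | $2\ell/\epsilon^2$ | $4C/\epsilon^2$ | $8C\ell/\epsilon^4$ |
| Pool, Theorem 1 | $12\ell$ | $4C/\epsilon^2$ | $48C\ell/\epsilon^2$ |
| One expert, [11] | $1$ | $C/(\epsilon^2(1-\beta)^2)$ | $C/(\epsilon^2(1-\beta)^2)$ |
| One expert, Corollary 1 | $1$ | $4C(1+4\ell)/\epsilon^2$ | $4C(1+4\ell)/\epsilon^2$ |

Table 1: Sufficient effort for an $(\epsilon,\beta)$-solution

The subgradients enter the proof only through (5), which is why a second moment is enough. Under that assumption, the single-run bounds in [4, Section 3.2] and [12, Section 3.1] for the unmodified method are polynomial in $1/(1-\beta)$, and [12] obtains a logarithm by clipping the subgradients. Corollary 1 shows that on a bounded set clipping is not needed for this purpose: however large a subgradient is, the projection keeps the next iterate within $2R$ of $x^*$.
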